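# Polynomial-Time Approximation and Compilation of Probabilistic Explanations for Low-Degree, Low-Width Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-sufficient reason ($\delta$-SR) for a decision $\mathcal M(x)$ is a set of features whose values in $x$ reproduce the decision with probability at least $\delta$ when the other features are resampled. Subercaseaux, Arenas and Meel showed that a slack $\varepsilon$ in the probability makes smallest $\delta$-SRs tractable for linear models over uniform bits. Their algorithm needs an optimal ranking of the features, which may not exist once features interact.

We consider classifiers determined by the signs of a bounded number of polynomials of bounded degree and bounded *width*, meaning rank as a tensor network along a given tree. Features are independent with bounded kurtosis, and $x$ lies within polynomially many standard deviations of the mean. For every fixed $\varepsilon$, we find in randomized polynomial time a $(\delta-\varepsilon)$-SR that is no larger than the smallest $\delta$-SR. Coefficients are arbitrary rationals, and no margin is assumed. Under the same conditions and slack, every fixed existential query with probabilistic terms compiles into a DNNF circuit of polynomial size.

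Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of the bounds on degree, width and kurtosis can be dropped. Under the same assumption, for minor-closed classes of interaction graphs over uniform bits, such a scheme exists exactly when treewidth is bounded.

## 1 Introduction

Formal XAI asks for explanations whose meaning and size are guaranteed by proof. Its basic object is the *sufficient reason* (Darwiche and Hirth, 2020), a set of features whose values force the decision of a classifier. Such sets are often long, so it is common to require only that they make the decision likely.

Let $\mathcal M$ be a classifier on $d$ features, $x$ an instance, and $\mathbf D=D_1\times\dots\times D_d$ a product distribution. For $S\subseteq[d]$, the distribution $\mathbf D_S$ sets $z_i=x_i$ for $i\in S$ and draws every other $z_i$ from $D_i$. We write
$$v(S):=\Pr_{z\sim \mathbf D_S}[\mathcal M(z)=\mathcal M(x)].$$

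**Definition 1** (Wäldchen et al., 2021). A set $S$ is a *$\delta$-sufficient reason* ($\delta$-SR) if $v(S)\ge\delta$. The least size of a $\delta$-SR is $\mathrm{Min}(\mathcal M,x,\delta)$.

For linear models over uniform bits, Subercaseaux et al. (2025) proved that the features can be ranked so that every prefix of the ranking is a best explanation of its size. Pairwise interactions already destroy this property.

**Example 1.** Over uniform bits, let $\mathcal M(z)=1$ if and only if
$$z_1z_2+z_3(z_4+z_5+z_6)\ge1,$$
and let $x=(1,1,1,0,0,0)$. Then $v(\{3\})=29/32$, $v(\{1\})=23/32$, $v(\{1,3\})=15/16$ and $v(\{1,2\})=1$. The only minimum $0.9$-SR is $\{3\}$, and the only minimum $0.95$-SR is $\{1,2\}$. No ranking has both as prefixes.

Which models can still be explained efficiently? Our answer rests on a different property of linear models: a group of features affects the score only through its partial sum. We allow a bounded number of such summaries, and we require them only for the groups in one given hierarchy. This number is the *width*.

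Our algorithms apply to a bounded number of polynomial scores of bounded degree and width. They assume independent features of bounded kurtosis, and an instance that is not an extreme outlier. For every fixed $\varepsilon>0$ we prove the following.

- **(Minimum size)** A $(\delta-\varepsilon)$-SR with at most $\mathrm{Min}(\mathcal M,x,\delta)$ features can be found in randomized polynomial time (Theorem 1).
- **(All explanations)** The solutions of any fixed existential query with probabilistic terms can be compiled, up to the slack $\varepsilon$, into a circuit of polynomial size. The circuit supports optimization, enumeration, approximate counting and sampling (Theorem 2).
- **(The boundary)** For polynomial classifiers over uniform bits whose interaction graphs lie in a minor-closed class, bounded treewidth gives a scheme as above. Unbounded treewidth rules out even a factor $d^{1-\alpha}$ in size, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

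The exponent of our running time is polynomial in $1/\varepsilon$, so these are results about complexity rather than practical algorithms.

## 2 Models and Distributions

Feature $i$ takes values in $\mathbb R^{n_i}$. It may be a bit, a real number, or a vector such as a one-hot encoding. By a *polynomial* we mean one that is affine in each feature, so a monomial contains at most one coordinate of each feature. A *polynomial model* is
$$\mathcal M(z)=h\big(\operatorname{sgn}p_1(z),\dots,\operatorname{sgn}p_m(z)\big),$$
where the $p_j$ are polynomials with rational coefficients and $h$ maps $\{-1,0,1\}^m$ to class labels. Its *degree* is the largest degree of a $p_j$. Its *interaction graph* joins two features if they share a monomial.

### 2.1 The Width of a Model

A *slice* of a polynomial on $A\subseteq[d]$ is obtained by giving arbitrary real values to all features outside $A$.

**Definition 2.** Let $V_A$ be the linear span of the constant $1$ and all slices of $p_1,\dots,p_m$ on $A$. A *decomposition* is a rooted binary tree whose leaves are the features. Its *width* is $\max_u\dim V_{L_u}$, where $L_u$ is the set of leaves below node $u$.

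Equivalently, view each $p_j$ as a polynomial in the features outside $A$. Its coefficients are polynomials in the features of $A$, and together with $1$ they span $V_A$. Gaussian elimination therefore finds a basis. Note also that
$$B\subseteq A\text{ and }g\in V_A\quad\Longrightarrow\quad\text{every slice of }g\text{ on }B\text{ lies in }V_B.\tag{1}$$

For $m=1$, and up to the added constant, width is the rank in the hierarchical tensor format (Hackbusch and Kühn, 2009). For quadratic models it is a real analogue of rank-width (Oum and Seymour, 2006).

**Example 2.** The following models have bounded degree and width when $c,k,t$ are fixed.

1. *Linear models* have width at most $2$. With $c$ classes, take the pairwise differences of the scores, which gives width at most $c+1$.
2. *Factorization machines* have the score $w_0+\sum_iw_iz_i+\sum_{i<j}\langle u_i,u_j\rangle z_iz_j$, with $u_i\in\mathbb Q^k$. Here $V_A$ lies in the span of $1$, the sum of the terms inside $A$, and the coordinates of $\sum_{i\in A}u_iz_i$. Every tree has width at most $k+2$.
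3. *Gated linear recurrences* have the score $\sum_{i<j}c_j(z_j)^\top W_{j-1}\cdots W_{i+1}\,b_i(z_i)$, with $k\times k$ matrices $W_i$ and affine maps $b_i,c_i$. The tree whose internal nodes are the prefixes of $[d]$ has width at most $2k+2$. The interaction graph can be complete and the quadratic form can have full rank.
4. *Additive models with interactions* qualify if the interaction graph has treewidth at most $t$ and the $n_i$ are bounded, by the next lemma. An example is a sum of arbitrary functions of $t+1$ consecutive letters of a word over a fixed alphabet.

**Lemma 1.** *Fix $t$. If the interaction graph has treewidth at most $t$ and all $n_i\le n_0$, then a decomposition of width at most $(m+1)(n_0+1)^{t+1}$ can be found in polynomial time.*

Proofs missing from the main text are in the appendix.

### 2.2 The Distribution and the Instance

**Definition 3.** The pair $(\mathbf D,x)$ has *kurtosis* at most $K$ and *eccentricity* at most $\Gamma\ge1$ if, for each $i$ and each affine function $\ell$ with $\mathbb E\,\ell(z_i)=0$,
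$$\mathbb E\,\ell(z_i)^4\le K\big(\mathbb E\,\ell(z_i)^2\big)^2\qquad\text{and}\qquad \ell(x_i)^2\le\Gamma\,\mathbb E\,\ell(z_i)^2 .$$

For bits or categorical features whose values all have probability at least $\beta$, we can take $K=\Gamma=1/\beta$. Gaussian, uniform and exponential real features have $K\le9$.

The second condition bounds the squared Mahalanobis distance of $x_i$ from its mean. Our running time is polynomial in $\Gamma$, so $\Gamma$ need not be constant. For $x\sim\mathbf D$, Markov's inequality allows $\Gamma=100\sum_in_i$ with probability at least $0.99$.

An input $I$ consists of the model (listed by monomials), a decomposition, $x$, $\delta$, and the mean and covariance of each $D_i$. All numbers are rational and written in binary. The algorithm may also sample from each $D_i$. For continuous features, arithmetic on samples is charged unit cost.

## 3 Approximating δ-Sufficient Reasons

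Minimum $\delta$-SRs are $\mathrm{NP}^{\mathrm{PP}}$-hard to compute for neural networks (Wäldchen et al., 2021) and NP-hard for decision trees (Arenas et al., 2022). For trees, Kozachinskiy (2023) rules out a factor $d^{1-\alpha}$ even with slack in the probability, unless SAT has quasi-polynomial algorithms.

For linear models over uniform bits, Subercaseaux et al. (2025) give an algorithm polynomial in $d$ and $1/\varepsilon$. Koriche et al. (2026) still list it as the main positive result. Other recent work concerns deterministic explanations of additive models (Bassan et al., 2025; Refaeli et al., 2026), or global explanations with running time exponential in their size (Koriche and Bounia, 2026).

The closest technique is that of De (2018) for stochastic knapsack. For a sum of independent variables of bounded kurtosis, he guesses the few dominant summands and matches two moments of the rest. This essentially handles one linear score. With interactions, the rest need not be nearly Gaussian, and the variables that dominate depend on the values of others.

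### 3.1 The Main Result

**Theorem 1.** *For all $q,r,m,K$ there is a constant $C$ such that the following holds. Consider a model with $m$ polynomials of degree at most $q$, given with a decomposition of width at most $r$. Let $(\mathbf D,x)$ have kurtosis at most $K$ and eccentricity at most $\Gamma$. For $\delta\in(0,1]$ and $\varepsilon,\gamma\in(0,1/2]$, we can compute in time*
$$(|I|\,\Gamma)^{(1/\varepsilon)^C}\log(1/\gamma)$$
*a set $S$ such that, with probability at least $1-\gamma$,*
$$v(S)\ge\delta-\varepsilon\qquad\text{and}\qquad|S|\le\mathrm{Min}(\mathcal M,x,\delta).$$

If $\delta+\varepsilon\le1$, running the algorithm at $\delta+\varepsilon$ gives a true $\delta$-SR of size at most $\mathrm{Min}(\mathcal M,x,\delta+\varepsilon)$. These are the two uses that Subercaseaux et al. give for their $(\delta,\varepsilon)$-min-SR. That notion is formally stronger, as it asks for an exactly minimum $\delta^\star$-SR for some $\delta^\star\in[\delta-\varepsilon,\delta+\varepsilon]$. We do not achieve it, and Proposition 3 shows that it is hard already for two linear scores.

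For the rest of this section, constants may depend on $q,r,m,K$.

### 3.2 Estimating Probabilities

**Fact 1** (Hoeffding, 1963). *The mean of a random variable with values in $[0,1]$ can be estimated within $\zeta$, with failure probability $\gamma$, from $O(\zeta^{-2}\log(2/\gamma))$ samples.*

It is thus enough to find a polynomial-size list of candidate sets that contains a good one.

### 3.3 Feature Selection

A *block* is a set $L_u$, or a set $L_u\setminus L_w$ where $w$ is a proper descendant of $u$. There are $O(d^2)$ blocks.

Every block $A$ with at least two elements is a disjoint union of two smaller blocks. For $A=L_u$, use the children of $u$. For $A=L_u\setminus L_w$, let $u_1$ be the child towards $w$ and $u_2$ the other child. Then either $A=L_{u_2}$, or $A$ is the union of the blocks $L_{u_1}\setminus L_w$ and $L_{u_2}$. We fix one such *split* for each block.

Every block satisfies
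$$\dim V_A\le r^2.\tag{2}$$
Indeed, let $A=L_u\setminus L_w$. By (1), each of the at most $r$ basis elements of $V_{L_u}$ has the form $\sum_ke_kg_k$, where $(e_k)$ is a basis of $V_{L_w}$ and each $g_k$ is a polynomial on $A$. The span of all these $g_k$ contains $V_A$.

**Definition 4.** Product distributions $\mu,\mu'$ are *$\eta$-equivalent on $A$* if
$$e^{-\eta}\,\mathbb E_\mu g^2\le\mathbb E_{\mu'}g^2\le e^{\eta}\,\mathbb E_\mu g^2\qquad\text{for all }g\in V_A.$$
Sets $S,S'$ are $\eta$-equivalent on $A$ if $\mathbf D_S$ and $\mathbf D_{S'}$ are.

The error is relative in every direction of $V_A$. This is what lets us handle exact cancellations between large coefficients.

Our first lemma says that polynomially many sets represent all subsets of a block. The reason is that leaving features free adds noise, and the noise hides all but the leading digits of their coefficients.

**Lemma 2 (Dictionary).** *Given $\eta\in(0,1)$, we can compute deterministically in time $(|I|\Gamma/\eta)^{O(1)}$:*

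- *a list $\mathcal R_A$ of subsets of each block $A$, containing both subsets when $|A|=1$;*
- *a table $t_A:\mathcal R_{A_1}\times\mathcal R_{A_2}\to\mathcal R_A$ for each split $A=A_1\sqcup A_2$.*

*Define $\pi_{\{i\}}(S)=S\cap\{i\}$ and $\pi_A(S)=t_A(\pi_{A_1}(S),\pi_{A_2}(S))$. Then for all $S$ and $A$, the set $\pi_A(S)$ has size $|S\cap A|$ and is $\eta$-equivalent to $S$ on $A$.*

Second moments do not determine the probability of a sign. They nearly do when no single block has much influence.

Given a product distribution, let $\|f\|^2=\mathbb Ef^2$, and let $\mathbb E_B$ average over the features in $B$ only. The *influence* of $B$ on $f$ is $I_B(f)=\|f-\mathbb E_Bf\|^2$. For a partition $\mathcal P$ of the features of $f$, put
$$\phi_{\mathcal P}(f)=\sum_{B\in\mathcal P}I_B(f)^2\big/\|f\|^4,$$
with $\phi_{\mathcal P}(f)=0$ if $\|f\|=0$.

**Definition 5.** A *frame* is a family $\mathcal P$ of disjoint blocks. Its *head* is $H=[d]\setminus\bigcup\mathcal P$, and its *size* is $|H|+|\mathcal P|$. For an assignment $\rho$ to $H$, let $p_j^\rho$ be the corresponding slice of $p_j$. The *irregularity* of $S$ is
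$$\operatorname{irr}(S,\mathcal P)=\sum_{j=1}^m\mathbb E_\rho\,\phi_{\mathcal P}(p_j^\rho),$$
where $\rho$, the norms and the influences are all taken under $\mathbf D_S$.

**Lemma 3 (Replacement).** *There is a constant $C_1$ with the following property. Let $0<\tau\le1/6$. Suppose $S$ and $S'$ agree on the head of $\mathcal P$ and are $(\tau/d)$-equivalent on each of its blocks. Then:*

1. *$\operatorname{irr}(S',\mathcal P)\le2\operatorname{irr}(S,\mathcal P)$.*
2. *If $\operatorname{irr}(S,\mathcal P)\le\tau$, the laws of $\mathcal M(z)$ under $\mathbf D_S$ and $\mathbf D_{S'}$ are within $C_1\tau^{1/(64q)}$ in total variation.*

**Lemma 4 (Regularity).** *For every $s$ there is a constant $C_2(s)$ with the following property. For all $S_1,\dots,S_s\subseteq[d]$ and $\tau\in(0,1/2]$, some frame $\mathcal P$ of size at most $\tau^{-C_2(s)}$ has $\operatorname{irr}(S_l,\mathcal P)\le\tau$ for every $l$.*

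Lemma 3 adapts the invariance principle of Mossel et al. (2010). Lemma 4 builds on the regularity lemmas of Diakonikolas et al. (2010) and Meka et al. (2016). Those produce a decision tree of depth $\mathrm{poly}(1/\tau)$, which may involve exponentially many variables, and they control the influences of single variables. Bounded width gives us one head of polynomial size, together with polynomially many blocks of small influence.

A *pattern* consists of a frame $\mathcal P$, a subset $H'$ of its head $H$, and a set $R_B\in\mathcal R_B$ for each $B\in\mathcal P$. Its *representative* is $H'\cup\bigcup_BR_B$. A set $S$ *matches* the pattern if $S\cap H=H'$ and $\pi_B(S)=R_B$ for all $B\in\mathcal P$.

> **Algorithm 1: DictionaryExplainer**
>
> 1. Choose $\tau=\varepsilon^{O(1)}$ with $\tau\le1/24$ and $C_1(4\tau)^{1/(64q)}\le\varepsilon/4$.
> 2. Compute the dictionary of Lemma 2 with $\eta=\tau/d$.
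> 3. List the representatives of all patterns whose frame has size at most $\tau^{-C_2(1)}$.
> 4. Estimate $v(R)$ within $\varepsilon/4$ for every listed $R$.
> 5. Return a smallest $R$ whose estimate is at least $\delta-\varepsilon/2$, or $[d]$ if there is none.

*Proof of Theorem 1.* A pattern is described by at most $\tau^{-C_2(1)}$ choices, each from a set of size $(|I|\Gamma/\tau)^{O(1)}$. By Fact 1 and a union bound, all estimates are accurate with probability at least $1-\gamma$ within the claimed time. Assume they are.

Let $S^\star$ be a minimum $\delta$-SR, and take the frame that Lemma 4 gives for it. The set $S^\star$ matches a pattern on this frame. Let $R$ be its representative, which is on the list.

Lemma 2 gives $|R|=|S^\star|$, and Lemma 3 gives $v(R)\ge\delta-\varepsilon/4$. So $R$ qualifies in step 5, and the output has at most $|S^\star|$ features. Every qualifying set has probability at least $\delta-3\varepsilon/4$. ∎

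## 4 Queries with Probabilistic Terms

Subercaseaux et al. (2025) ask for a declarative way to state probabilistic requirements on explanations, in the spirit of the query languages of Arenas et al. (2021, 2026). The dictionary provides one.

Variables range over subsets of $[d]$. A *set term* $T$ is a Boolean combination of variables and of constant sets given in the input. For a class $c$, write $\Pr[c\mid T]$ for $\Pr_{z\sim\mathbf D_T}[\mathcal M(z)=c]$. There are two kinds of atoms:

- linear inequalities in the cardinalities $|T|$, which can express inclusion and disjointness;
- inequalities $\sum_la_l\Pr[c_l\mid T_l]\ge\delta$, where $\delta$ and the $a_l$ are rationals of any sign and $\sum_l|a_l|\le1$.

An *existential query* $\varphi$ combines atoms with $\wedge$ and $\vee$, and then quantifies some variables existentially. Its *relaxation* $\varphi^\varepsilon$ lowers each $\delta$ by $\varepsilon$ and leaves the cardinality atoms unchanged.

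**Example 3.** Let $P$ be a set of protected features and $c=\mathcal M(x)$. The query
$$\Pr[c\mid X]\ge0.9\ \wedge\ \tfrac12\Pr[c\mid X]-\tfrac12\Pr[c\mid X\setminus P]\ge0.1\ \wedge\ |X|\le d/10$$
describes the short explanations that lose at least $0.2$ in probability when their protected part is removed.

A *DNNF circuit* is an $\wedge/\vee$ circuit over literals in which the inputs of each $\wedge$ gate use disjoint variables. We encode a set variable $X$ by the bits $[i\in X]$.

**Theorem 2.** *Fix $k$ and $s$, and make the assumptions of Theorem 1. Let $\varphi$ be an existential query with at most $k$ variables and $s$ distinct set terms. Within the time bound of Theorem 1, where $C$ now also depends on $k$ and $s$, we can construct a DNNF circuit $\mathcal C$ on the bits of the free variables. With probability at least $1-\gamma$, every assignment satisfies*
$$\varphi\ \Longrightarrow\ \mathcal C\ \Longrightarrow\ \varphi^\varepsilon .$$

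In particular, one circuit accepts all $\delta$-SRs and accepts only $(\delta-\varepsilon)$-SRs. Given a DNNF circuit, we can test satisfiability, minimize a sum of feature costs, and enumerate solutions with polynomial delay (Darwiche, 2001). Its solutions also admit a fully polynomial randomized counting scheme and an almost uniform sampler (Meel and de Colnet, 2026).

*Proof.* Run steps 1 and 2 of Algorithm 1, and consider all patterns whose frame has size at most $\tau^{-C_2(s)}$.

*Certifying patterns.* For a pattern with frame $\mathcal P$ and representative $R$, estimate each $\Pr[c\mid R]$ within $\varepsilon/4$. Also estimate $\operatorname{irr}(R,\mathcal P)$ within $\tau$. Fact 1 applies because, for a sampled $\rho$, the value $\phi_{\mathcal P}(p_j^\rho)$ can be computed from means and covariances, and it lies in $[0,q]$ by (3) in the appendix. Assume all estimates are accurate.

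Call the pattern *certified* if its estimated irregularity is at most $3\tau$. Then $\operatorname{irr}(R,\mathcal P)\le4\tau$. Apply Lemma 3 with $4\tau$ in place of $\tau$ and with $R$ as the first set. It shows that the class probabilities of every matching set are within $\varepsilon/2$ of the estimates. Every matching set also has size $|R|$.

*Accepting tuples.* Let $T_1,\dots,T_s$ be the set terms. *Accept* a tuple of $s$ certified patterns on a common frame if their sizes and estimates satisfy the quantifier-free part of $\varphi^{\varepsilon/2}$.

If an assignment makes $(T_1,\dots,T_s)$ match an accepted tuple, then it satisfies the quantifier-free part of $\varphi^\varepsilon$. Conversely, suppose it satisfies that of $\varphi$. Lemma 4 gives a frame on which every $T_l$ has irregularity at most $\tau$. The patterns matched on that frame are certified by part 1 of Lemma 3, and so their tuple is accepted.

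*The circuit.* For each block $A$ and each $(R^1,\dots,R^s)\in\mathcal R_A^s$, create a gate expressing that $\pi_A(T_l)=R^l$ for all $l$. For $A=\{i\}$, this gate is a disjunction of assignments to the $k$ bits of feature $i$. For a split $A=A_1\sqcup A_2$, it is a disjunction over the pairs of tuples that $t_A$ maps coordinatewise to $(R^1,\dots,R^s)$. Each disjunct is the conjunction of a gate for $A_1$ and a gate for $A_2$.

Matching a tuple of patterns is a conjunction with one gate per block and one per head feature. The output is the disjunction of these conjunctions over all accepted tuples. Every conjunction joins disjoint sets of bits, so this is a DNNF circuit of the required size.

Finally, replace every literal of a quantified variable by *true*. In a DNNF circuit this performs existential quantification (Darwiche, 2001). ∎

One more quantifier is already too much.

**Proposition 1.** *For sentences with prefix $\exists X\,\forall Y$ and a fixed number of set terms, it is NP-hard to distinguish "$\varphi$ is true" from "$\varphi^{1/32}$ is false". This holds even for linear models over uniform bits.*

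## 5 The Limits of Tractability

Call a class of inputs *inapproximable* if the following holds for all fixed $0<\varepsilon<\delta<1$ and $\alpha>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a $(\delta-\varepsilon)$-SR of size at most $d^{1-\alpha}\,\mathrm{Min}(\mathcal M,x,\delta)$.

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider the classifiers $[p(z)\ge0]$ over uniform bits whose interaction graph lies in $\mathcal G$.*

1. *If $\mathcal G$ has bounded treewidth, the guarantee of Theorem 1 is achievable in randomized polynomial time for each fixed $\varepsilon$.*
2. *Otherwise the class is inapproximable, even for quadratic $p$.*

So the width cannot be left unbounded in Theorem 1. The same holds for the kurtosis and the degree.

**Proposition 2.** *Both of the following classes, with binary features and $m=2$, are inapproximable:*

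1. *degree $1$, width at most $3$, eccentricity at most $d$, and unbounded kurtosis;*
2. *uniform bits, width at most $4$, and degree $O(\log d)$.*

Finally, two aspects of the theorem for linear models do not carry over: the exponent independent of $\varepsilon$, and exact minimality at a nearby $\delta^\star$.

**Proposition 3.** *Consider models over uniform bits with $m=2$, degree $1$ and width at most $3$. Either of the following would give randomized fixed-parameter algorithms for all of $\mathrm W[1]$:*

1. *achieving the guarantee of Theorem 1 in time $f(\varepsilon)\,|I|^{O(1)}$, for a computable $f$;*
2. *computing a $(\delta,\varepsilon)$-min-SR in randomized polynomial time, for some fixed $\delta$ and $\varepsilon$ with $0<\delta-\varepsilon<\delta+\varepsilon<1$.*

## 6 Conclusions and Future Work

For polynomial models of bounded degree and width, under the assumptions of Theorem 1, a dictionary of polynomial size takes over the role of the feature ranking. Every explanation can be replaced by a union of $\mathrm{poly}(1/\varepsilon)$ dictionary entries with the same size and nearly the same probability.

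Three questions remain. First, our exponent is a very large polynomial in $1/\varepsilon$, while Proposition 3 only shows that it must grow. We do not know whether a polylogarithmic exponent is possible.

Second, in general we assume that the decomposition is given. It would be useful to find one of small width for any fixed degree.

Third, our proofs use independence throughout, and they do not cover conditioning under dependent features.

## Appendix

In A.1–A.4, all distributions are product distributions of kurtosis at most $K$, with constant features allowed. All polynomials have degree at most $q$. We assume $q\ge1$ and $K\ge3$, and set
$$\Lambda=(16K)^q,\qquad a=1/(8q).$$
The letter $C$ denotes constants that depend only on $q,m,K$. We write $I_i$ for $I_{\{i\}}$.

### A.1 Analytic Preliminaries

Expand $g$ in the centered variables $z_i-\mathbb Ez_i$, and let $g_U$ collect the monomials that involve exactly the features in $U$. The $g_U$ are orthogonal and vanish for $|U|>q$. Moreover $I_B(g)=\sum_{U\cap B\ne\emptyset}\|g_U\|^2$. Hence, for disjoint subsets $B_1,B_2,\dots$ of $B$,
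$$I_B(g)\le\|g\|^2,\qquad I_B(g)\le\sum_{i\in B}I_i(g),\qquad\sum_kI_{B_k}(g)\le q\,I_B(g).\tag{3}$$
In particular $\phi_{\mathcal P}(g)\le q$.

The next statement is a version of Bonami's lemma, with its usual proof (O'Donnell, 2014, Chapter 9).

**Lemma 5.** $\mathbb Eg^4\le\Lambda(\mathbb Eg^2)^2$.

*Proof.* We use induction on the number of features, for all degrees at once. Constant polynomials are trivial.

For the last feature $i$, write $g=u+w$ with $u=\mathbb E_ig$. The function $\sigma^2=\mathbb E_iw^2$ is a sum of squares of polynomials of degree at most $q-1$. Using $4|uw^3|\le2u^2w^2+2w^4$, we get
$$\mathbb E_ig^4\le u^4+8u^2\sigma^2+3K\sigma^4 .$$
Induction gives $\mathbb Eu^4\le(16K)^q(\mathbb Eu^2)^2$. With the triangle inequality it also gives $\mathbb E\sigma^4\le(16K)^{q-1}(\mathbb E\sigma^2)^2$. Applying Cauchy–Schwarz to the middle term yields $\mathbb Eg^4\le(16K)^q(\mathbb Eu^2+\mathbb E\sigma^2)^2$. ∎

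Let $Z=\mathbb E[g^2\mid z_H]$ for any set $H$. The Jensen and Paley–Zygmund inequalities now give
$$\mathbb EZ^2\le\Lambda(\mathbb EZ)^2,\qquad\Pr[Z\ge\mathbb EZ/2]\ge1/(4\Lambda).\tag{4}$$

We also use the following *swapping rule*, which follows by conditioning on the features outside $B$. Suppose all slices of $f$ on $B$ lie in $V_B$. Then replacing the distribution of $B$ by an $\eta$-equivalent one changes $\mathbb Ef^2$ by a factor in $[e^{-\eta},e^\eta]$.

**Lemma 6.** *Let $\mathcal P$ partition a set $A$ into $b$ parts. Let $\mu,\mu'$ be $\eta$-equivalent on each part, with $\eta b\le1$. Let $f=(f_j)$ consist of at most $m$ elements of $V_A$, each of norm $1$ under $\mu$. If the partial derivatives of $\Psi$ of orders $1,2,3$ are bounded by $L$, then*
$$|\mathbb E_\mu\Psi(f)-\mathbb E_{\mu'}\Psi(f)|\le CL\Big(\eta b+\sum_j\sqrt{\phi_{\mathcal P}(f_j)}\Big),$$
*where $\phi_{\mathcal P}$ is taken under $\mu$.*

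*Proof.* Change $\mu$ to $\mu'$ one part at a time, and consider the step for $B$. Write $\mathbb E_B$ and $\mathbb E'_B$ for the two averages over $B$.

On $V_B$ we have $|\mathbb E_B'g^2-\mathbb E_Bg^2|\le2\eta\,\mathbb E_Bg^2$. By polarization,
$$|\mathbb E'_B[g\tilde g]-\mathbb E_B[g\tilde g]|\le2\eta\sqrt{\mathbb E_Bg^2\;\mathbb E_B\tilde g^2}\qquad(g,\tilde g\in V_B).$$

Put $\Delta_j=f_j-\mathbb E_Bf_j$ and $\sigma_j^2=\mathbb E_B\Delta_j^2$. Once the features outside $B$ are fixed, both $1$ and $\Delta_j$ belong to $V_B$. So the mean of $\Delta_j$ changes by at most $2\eta\sigma_j$, and the mean of $\Delta_j\Delta_k$ by at most $2\eta\sigma_j\sigma_k$. Taylor expansion of $\Psi$ at $\mathbb E_Bf$ bounds the conditional error of this step by
$$CL\sum_j\big(\eta\sigma_j+\eta\sigma_j^2+\mathbb E_B|\Delta_j|^3+\mathbb E_B'|\Delta_j|^3\big).$$

The polynomial $\mathbb E_Bf_j$ is $f_j$ with the features of $B$ set to their means. By (1), the slices of $\Delta_j$ on any part $B'$ therefore lie in $V_{B'}$. Under every intermediate distribution, the swapping rule gives $\mathbb E\Delta_j^2\le e\,I_B(f_j)\le e$. Lemma 5 then gives $\mathbb E|\Delta_j|^3\le C\,I_B(f_j)^{3/2}$.

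The step thus costs at most $CL\big(\eta+\sum_jI_B(f_j)^{3/2}\big)$. Sum over $B$. Cauchy–Schwarz and (3) give $\sum_BI_B(f_j)^{3/2}\le\sqrt{q\,\phi_{\mathcal P}(f_j)}$. ∎

We need the following theorem of Carbery and Wright (2001). If $g$ is a real polynomial of degree at most $q$ in independent standard Gaussians and $\mathbb Eg^2=1$, then $\Pr[|g|\le\theta]=O(q\,\theta^{1/q})$ for all $\theta>0$.

**Lemma 7.** *Let $\mathcal P$ partition $A$, and let $f\in V_A$ have $\|f\|>0$. For all $\theta>0$,*
$$\Pr\big[|f|\le\theta\|f\|\big]\le C\big(\theta^a+\phi_{\mathcal P}(f)^a\big).$$

*Proof.* Assume $\|f\|=1$, and that $\theta$ and $\phi=\phi_{\mathcal P}(f)$ are at most $1$. By (3), $\sum_iI_i(f)^2\le q^2\phi$.

Replace each feature by a Gaussian vector with the same mean and covariance. This distribution is $0$-equivalent to the original on each singleton, and it preserves $\|f\|$.

Let $\theta'=\max(\theta,\phi^{1/8})$. Take a smooth $\Psi$ between the indicators of $[-\theta',\theta']$ and $[-2\theta',2\theta']$, with its first three derivatives $O(\theta'^{-3})$. Apply Lemma 6 to the partition into singletons, and then the Carbery–Wright theorem. This gives
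$$\Pr[|f|\le\theta]\le C\big(\theta'^{1/q}+\theta'^{-3}\sqrt\phi\big)\le C(\theta^a+\phi^a).\qquad∎$$

### A.2 Proof of Lemma 2

Fix a block $A$, and let $n=\dim V_A\le r^2$. For $S\subseteq A$, consider the quadratic form $Q_S(g)=\mathbb E_{\mathbf D_S}g^2$ on $V_A$. Its matrix can be computed from the means and covariances.

Put $\zeta=\eta/d$. Call $S,S'$ *close* if they have equal size, $Q_S\le(1+\zeta)Q_{S'}$ and $Q_{S'}\le(1+\zeta)Q_S$. This can be tested exactly in polynomial time.

**Claim.** *The subsets of $A$ can be given $(2d\Gamma/\zeta)^{O(1)}$ labels so that sets with the same label are close.*

*Proof.* Fix $S$, and let $\mathcal T$ be the family of subsets of $A\setminus S$ of size at most $q$. We first show that for all $g\in V_A$,
$$(1+d\Gamma)^{-q}\max_{T\in\mathcal T}Q_{A\setminus T}(g)\ \le\ Q_S(g)\ \le\ (2d+1)^{2q}\max_{T\in\mathcal T}Q_{A\setminus T}(g).\tag{5}$$

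For the upper bound, let $g^T$ be $g$ with the features outside $T$ set to $x$, so that $\mathbb E_{\mathbf D}(g^T)^2=Q_{A\setminus T}(g)$. Expand $g$ in the variables $z_i-x_i$. Whenever $z$ agrees with $x$ on $S$, inclusion–exclusion gives
$$g=\sum_{U\in\mathcal T}\ \sum_{T\subseteq U}(-1)^{|U\setminus T|}g^T .$$
There are at most $(2d+1)^q$ terms, so the triangle inequality applies.

For the lower bound, set the features of $S$ to $x$ and write $g=\sum_{U\in\mathcal T}g_U$ as in A.1. Each $g_U$ is a mean-zero affine function of each feature in $U$, and does not depend on the others. By Definition 3, fixing one feature of $U$ to its value in $x$ multiplies $\mathbb Eg_U^2$ by at most $\Gamma$. Therefore, by Cauchy–Schwarz and orthogonality,
$$Q_{A\setminus T}(g)^{1/2}\le\sum_{U\in\mathcal T}\Gamma^{|U|/2}\|g_U\|\le(1+d\Gamma)^{q/2}\,Q_S(g)^{1/2}.$$
This proves (5).

For each $T\subseteq A$ with $|T|\le q$, fix a representation of $Q_{A\setminus T}$ as a sum of at most $n$ squares of linear functionals. This gives at most $n(d+1)^q$ functionals, chosen independently of $S$.

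Among the functionals that come from sets in $\mathcal T$, choose a basis $\lambda_1,\dots,\lambda_k$ of their span with maximum volume. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008): by Cramer's rule, each of those functionals has coordinates in $[-1,1]$ in this basis. Hence $Q_{A\setminus T}\le n^2\sum_j\lambda_j^2$ for all $T\in\mathcal T$. Also, each $\lambda_j^2$ is at most $Q_{A\setminus T}$ for some $T\in\mathcal T$. With $\Theta=n^2(3d\Gamma)^{2q}$, inequality (5) gives
$$\Theta^{-1}\sum_j\lambda_j^2\le Q_S\le\Theta\sum_j\lambda_j^2 .$$

So $Q_S$ is a quadratic form in $\lambda_1,\dots,\lambda_k$ whose matrix has its eigenvalues in $[\Theta^{-1},\Theta]$. Label $S$ by its size, its basis, and this matrix with entries rounded down to multiples of $\zeta/(n\Theta)$.

Two matrices with the same label differ by at most $\zeta/\Theta$ in operator norm, so their sets are close. Since $n$ and $q$ are constants, the number of labels is as claimed. ∎

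We build the lists by trimming, as in approximation schemes for knapsack (Ibarra and Kim, 1975). Process the blocks by increasing size. For a split $A=A_1\sqcup A_2$, scan all pairs $(R_1,R_2)\in\mathcal R_{A_1}\times\mathcal R_{A_2}$. If $R_1\cup R_2$ is close to a set already in $\mathcal R_A$, let $t_A(R_1,R_2)$ be that set. Otherwise add $R_1\cup R_2$ to $\mathcal R_A$ and use it as the table entry.

The sets in $\mathcal R_A$ have distinct labels, which gives the running time. The algorithm never has to compute the labels.

Sizes are preserved at each step. By (1) and the swapping rule, equivalence errors on $A_1$ and $A_2$ add up on $A$. Trimming adds at most $\zeta$. By induction, $\pi_A(S)$ is $(|A|-1)\zeta$-equivalent to $S$ on $A$. ∎

### A.3 Proof of Lemma 3

The head assignment $\rho$ has the same law under $\mathbf D_S$ and $\mathbf D_{S'}$, so we condition on it. Primes refer to $S'$. There are at most $d$ blocks, so the equivalence errors sum to at most $\tau$.

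*Part 1.* Let $f=p_j^\rho$. The swapping rule gives $e^{-\tau}\mathbb Ef^2\le\mathbb E'f^2\le e^\tau\mathbb Ef^2$. In particular, $f$ vanishes almost surely under both distributions or under neither.

Conditional expectation minimizes squared error. Applying the swapping rule to $f-\mathbb E_Bf$, as in Lemma 6, we get
$$I'_B(f)\le\mathbb E'(f-\mathbb E_Bf)^2\le e^\tau I_B(f).$$
Hence $\phi'_{\mathcal P}(f)\le e^{4\tau}\phi_{\mathcal P}(f)\le2\phi_{\mathcal P}(f)$.

*Part 2.* Discard the polynomials that vanish almost surely, since their sign is $0$ under both distributions. For the others, let $f_j=p_j^\rho/\|p_j^\rho\|$ and $\phi_j=\phi_{\mathcal P}(f_j)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\theta=\tau^{1/8}$. For a vector $\sigma$ of nonzero signs, put $\Psi(y)=\prod_j\psi(\sigma_jy_j/\theta)$. Then
$$\Pr{}'[\operatorname{sgn}f=\sigma]\ge\mathbb E'\Psi(f),\qquad\Pr[\operatorname{sgn}f=\sigma]\le\mathbb E\Psi(f)+\sum_j\Pr[|f_j|\le\theta].$$
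Lemmas 6 and 7 give
$$\Pr[\operatorname{sgn}f=\sigma]-\Pr{}'[\operatorname{sgn}f=\sigma]\le C\Big(\theta^a+\sum_j\phi_j^a+\theta^{-3}\Big(\tau+\sum_j\sqrt{\phi_j}\Big)\Big).$$
If $\sigma$ has a zero entry, the same bound follows from Lemma 7 alone.

Total variation distance is the sum of the positive parts of these differences, of which there are at most $3^m$. Now average over $\rho$, using $\mathbb E_\rho\phi_j\le\tau$ and concavity. The result is at most $C(\tau^{a/8}+\tau^a+\tau^{1/8})\le C_1\tau^{1/(64q)}$. ∎

### A.4 Proof of Lemma 4

**Lemma 8.** *Let a block $A$ carry nonnegative weights of total at most $W$, and let $\kappa>0$. Then $A$ can be partitioned into at most $6W/\kappa+4$ blocks, each of which is a singleton or has weight at most $\kappa$.*

*Proof.* Let $A$ be $L_u$ or $L_u\setminus L_w$. Mark $u$, the path from $u$ to $w$ if there is a $w$, and every node $y$ below $u$ such that $L_y\cap A$ weighs more than $\kappa$. The marked nodes form a subtree with at most $W/\kappa+1$ lowest nodes.

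Each lowest marked node other than $w$ contributes a singleton if it is a leaf. Otherwise it contributes the leaf sets of its two children, each of weight at most $\kappa$.

The marked nodes with exactly one marked child form at most $2(W/\kappa+1)$ maximal paths. Each such node has an unmarked child, whose leaf set weighs at most $\kappa$. Over any run of consecutive nodes of a path, these leaf sets together form a block.

Cut each path greedily into maximal runs of weight at most $\kappa$. Two consecutive runs weigh more than $\kappa$ together, so there are at most $2W/\kappa+2(W/\kappa+1)$ runs. All these blocks partition $A$. ∎

**The frames.** Let $\kappa>0$ be a small constant, chosen below. Start from $\mathcal P_0=\{[d]\}$. We obtain $\mathcal P_{t+1}$ by refining each $B\in\mathcal P_t$.

Work under one of the distributions $\mathbf D_{S_l}$. By (2), there are at most $r^2$ uncorrelated elements $e_k\in V_B$ of variance $1$ that span $V_B$ modulo elements of variance zero. For $i\in B$, define the leverage score $\omega_i=\sum_kI_i(e_k)$. By (3) and Cauchy–Schwarz,
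$$\sum_{i\in B}\omega_i\le qr^2,\qquad I_i(g)\le\omega_i\operatorname{Var}(g)\quad\text{for all }g\in V_B.$$

Add these weights over $l=1,\dots,s$ and apply Lemma 8. Singletons of weight above $\kappa$ join the head, and all other pieces become blocks of $\mathcal P_{t+1}$. Thus the heads $H_t$ increase, and $\mathcal P_t$ has size at most $(6sqr^2/\kappa+4)^t$.

Let $B'\subseteq B$ be a new block, and let $f$ have all its slices on $B$ in $V_B$. Averaging over those slices gives $I_{B'}(f)\le\kappa I_B(f)$. With (3), under each $\mathbf D_{S_l}$,
$$\sum_{B'\in\mathcal P_{t+1},\,B'\subseteq B}I_{B'}(f)^2\le q\kappa\,I_B(f)^2.\tag{6}$$

**One round.** Fix $l$ and $j$, and draw $z\sim\mathbf D_{S_l}$. Let $f_t$ be $p_j$ with the features of $H_t$ set according to $z$. Put
$$J_t=\sum_{B\in\mathcal P_t}I_B(f_t)^2,\qquad\phi_t=\phi_{\mathcal P_t}(f_t).$$

Condition on $z_{H_t}$. For $B'\in\mathcal P_{t+1}$, the influence $I_{B'}(f_{t+1})$ is the conditional expectation of $(f_t-\mathbb E_{B'}f_t)^2$ given $z_{H_{t+1}}$. So (4) and (6) give
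$$\mathbb EJ_{t+1}\le\kappa'J_t,\qquad\text{where }\kappa'=\Lambda q\kappa.$$

If $\phi_t=0$, then $J_t=0$ and so $\phi_{t+1}=0$ almost surely. Otherwise define
$$X=\|f_{t+1}\|^2/\|f_t\|^2,\qquad Y=J_{t+1}/J_t .$$
Then $\mathbb EY\le\kappa'$, and $\phi_{t+1}=\phi_tY/X^2$ whenever $X>0$.

The danger is that $X$ is small. We control this with the potential
$$\Phi_t=\min\{1,(\phi_t/\phi_*)^\nu\},\qquad\nu=a/16,$$
where $\phi_*\le1$ is a constant that we choose before $\kappa$.

*Case 1: $0<\phi_t\le\phi_*$.* Given any value of $z_{H_{t+1}}$ with $X\le u$, Markov's inequality gives $|f_t|\le2\sqrt u\,\|f_t\|$ with probability at least $3/4$. By Lemma 7,
$$\Pr[X\le u]\le c_1u^{a/2}\qquad\text{for all }u\ge\phi_t .$$
Since $4\nu<a/2$, summing over dyadic ranges of $X$ gives $\mathbb E[X^{-4\nu}\mathbf 1_{X\ge\phi_t}]\le c_2$. The constants $c_1,c_2$ do not depend on $\phi_*$ or $\kappa$. By Cauchy–Schwarz and Jensen,
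$$\mathbb E\Phi_{t+1}\le\Pr[X<\phi_t]+\Phi_t\,\mathbb E\big[Y^\nu X^{-2\nu}\mathbf 1_{X\ge\phi_t}\big]\le c_1\phi_t^{a/2}+\sqrt{c_2}\,(\kappa')^\nu\,\Phi_t .$$
Moreover $\phi_t^{a/2}\le\phi_*^{a/2}\Phi_t$. Choose $\phi_*$ with $c_1\phi_*^{a/2}\le1/4$, and require $\sqrt{c_2}(\kappa')^\nu\le1/4$. Then $\mathbb E\Phi_{t+1}\le\Phi_t/2$.

*Case 2: $\phi_t>\phi_*$.* Here $\Phi_t=1$. By (4) and Markov's inequality, with probability at least $1/(8\Lambda)$ we have both $X\ge1/2$ and $Y\le8\Lambda\kappa'$. On that event $\phi_{t+1}\le32q\Lambda\kappa'$.

Take $\kappa$ small enough that this is at most $2^{-1/\nu}\phi_*$. Then $\Phi_{t+1}\le1/2$ on the event, so $\mathbb E\Phi_{t+1}\le1-1/(16\Lambda)$.

**Conclusion.** In every case, the conditional expectation of $\Phi_{t+1}$ is at most $(1-1/(16\Lambda))\Phi_t$. Since $\phi_t\le q\Phi_t$, we obtain $\mathbb E\phi_t\le q\,e^{-t/(16\Lambda)}$.

Take $t=\lceil16\Lambda\ln(mq/\tau)\rceil$. Summing over $j$ gives $\operatorname{irr}(S_l,\mathcal P_t)\le\tau$ for every $l$. The size of $\mathcal P_t$ is at most $(6sqr^2/\kappa+4)^t\le\tau^{-C_2(s)}$. ∎

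### A.5 Lemma 1 and Theorem 3

*Proof of Lemma 1.* Compute a nice tree decomposition of width at most $t$ with an empty root bag (Bodlaender, 1996). Attach each feature as a leaf to the node that forgets it. Delete branches without features and suppress nodes with one child.

Each $L_u$ is a singleton or the set of features forgotten in a subtree. In both cases, some set $Z$ of at most $t+1$ features meets every edge leaving $L_u$.

View $p_j$ as a polynomial in the features outside $L_u$. At most $(n_0+1)^{t+1}$ of its monomials use only features of $Z$, and each contributes one coefficient. Any other monomial contains a feature outside $Z\cup L_u$, so its coefficient is a polynomial in $Z\cap L_u$. The polynomials in $Z\cap L_u$, which include $1$, form a space of dimension at most $(n_0+1)^{t+1}$. Adding up over $j$ gives the bound. ∎

*Proof of Theorem 3.* Monomials form cliques, so treewidth at most $t$ implies degree at most $t+1$. Part 1 follows from Lemma 1 and Theorem 1.

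For part 2, a minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986). It is NP-hard to decide whether a planar graph $G$ on $n$ vertices has an independent set of size $k$ (Garey et al., 1976).

Take $N=n^5$ disjoint copies of $G$, with a bit $z_u$ for each vertex. Add $L=n^c$ padding bits $y_j$, where $c>\max(6,8/\alpha)$ is an integer. Let $x=0$ and
$$p=\sum_uz_u-2\sum_{uw\text{ an edge}}z_uz_w-\frac{N(k-1/2)}{L}\sum_jy_j .$$
The interaction graph is planar, and $\mathcal M(x)=1$. Under every $\mathbf D_S$, the variance of $p$ is at most $Nn^4+N^2n^2/L\le2Nn^4$.

Let $F$ be the set of free vertices, and suppose it spans $e(F)$ edges. The vertex and edge terms together have mean $(|F|-e(F))/2$. Deleting one endpoint of each edge shows that $F$ contains an independent set of size at least $|F|-e(F)$.

- On a yes-instance, fix all vertices outside an independent $k$-set in each copy. Then $|S|\le n^6$ and $\mathbb Ep=N/4$. Chebyshev's inequality gives $v(S)\ge1-32/n$.
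- On a no-instance, every $S$ with $|S|\le L/(4n)$ has $\mathbb Ep\le-N/4+N/8$. So $v(S)\le128/n$.

For large $n$ we have $d^{1-\alpha}n^6<L/(4n)$. The size of the returned set therefore decides the instance. ∎

### A.6 Propositions 1, 2 and 3

*Proof of Proposition 1.* We reduce from Independent Set, with graph $(V,E)$, $V=[n]$, and target $k$. The features are $V\cup E\cup\{o\}$. Put $W=3^{n+1}$. Give vertex $u$ weight $3^u$, edge $uu'$ weight $W-3^u-3^{u'}$, and $o$ weight $1$. Let $x=0$ and $\mathcal M(z)=[w\cdot z\le W]$.

The sentence asserts that some $X\subseteq V$ with $|X|\ge k$ has the following property. Every $Y$ that consists of two elements of $X$ and one element of $E$ satisfies
$$v(\overline Y)\le7/8\quad\vee\quad v(\overline{Y\cup\{o\}})\ge1,$$
where the bar denotes complement. The conditions on $X$ and $Y$, and their negations, are expressible with cardinality atoms.

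If $w(Y)>W$, the first atom holds. If $w(Y)<W$, the second holds. If $w(Y)=W$, the two probabilities are $1$ and $15/16$, so both atoms fail even after relaxation by $1/32$.

Finally, $w(Y)=W$ exactly when the edge in $Y$ joins its two vertices. Hence both $\varphi$ and $\varphi^{1/32}$ are equivalent to the existence of an independent set of size $k$. ∎

*Proof of Proposition 2.* Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $T$. Let $y_1,\dots,y_L$ be uniform bits, let $x=0$, and set
$$\mathcal M=\Big[\sum_jy_j=0\Big]\vee\Big[\sum_ia_i\xi_i=T\Big].\tag{7}$$

For part 1, $\xi_i$ is a bit that equals $1$ with probability $1-n^{-2}$. The width is at most $3$ and the eccentricity is at most $n^2$.

For part 2, $\xi_i=1-\prod_l(1-z_{i,l})$ over a group of $\lceil2\log_2n\rceil$ uniform bits. This has polynomially many monomials. Order the bits group by group and use the tree of prefixes. For a prefix $A$, the space $V_A$ lies in the span of $1$, two partial sums and one partial product, so the width is at most $4$.

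On a yes-instance, fix the bits of all items outside a solution. This uses $O(n\log n)$ features and gives probability at least $1-1/n$. On a no-instance, the second disjunct never holds, so a $(\delta-\varepsilon)$-SR must fix $L-O(1)$ padding bits. Taking $L$ to be a large enough power of $n$ gives the gap $d^{1-\alpha}$. ∎

*Proof of Proposition 3.* Deciding whether exactly $k$ of the numbers $a_1,\dots,a_n$ sum to $T$ is W[1]-hard with parameter $k$ (Downey and Fellows, 1995). Add a large offset to each $a_i$ and $k$ times that offset to $T$. Then every subset with sum $T$ has exactly $k$ elements. We may assume that $k\le n$ and that $k$ exceeds any given constant.

*Part 1.* Use (7) with uniform bits $\xi_i$, and take $L=3n$, $\delta=2^{-k}$ and $\varepsilon=\delta/2$. A yes-instance has a $\delta$-SR of size at most $n$. On a no-instance, every $(\delta-\varepsilon)$-SR has size at least $3n-k-1>n$.

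*Part 2.* Keep the uniform bits, take $L=4^{k+1}n^4$, and replace the first disjunct of (7) by $[\sum_jy_j\le L/4]$.

Let $u(s)$ be the probability of this disjunct when $s$ padding bits are fixed. Then $u(0)\le e^{-L/8}$. Moreover,
$$u(s+1)-u(s)=\tfrac12\Pr[\mathrm{Bin}(L-s-1,1/2)=L/4]\le L^{-1/2}.$$
Changing $s$ by at most $n$ thus changes $u$ by at most $\Delta=2^{-k-1}/n$.

Consider a yes-instance and a minimum $\delta^\star$-SR $S$ with $|\delta^\star-\delta|\le\varepsilon$. Suppose $S$ fixes $s$ padding bits and gives the second disjunct probability $g$, so that $1-v(S)=(1-u(s))(1-g)$. We claim that $g\ge2^{-k-1}$.

Suppose not. Then $s\ge n$, since otherwise $v(S)\le u(0)+\Delta+g<\delta-\varepsilon$. Let $S'$ fix $s-n$ padding bits and the $n-k$ items outside a solution. Then $|S'|<|S|$, and
$$1-v(S')\le(1-u(s))(1-2^{-k})+\Delta .$$

If $1-u(s)\ge1/n$, the right side is at most $(1-u(s))(1-2^{-k-1})\le1-v(S)$. Otherwise it is at most $2/n\le1-\delta-\varepsilon$. In both cases $S'$ is a smaller $\delta^\star$-SR, a contradiction.

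Hence $O(2^k)$ samples from $\mathbf D_S$ reveal a solution with high probability. On a no-instance they never do. The total running time is $2^{O(k)}$ times a polynomial. ∎
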